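\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defin}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\opt}{\operatorname{opt}}

\begin{document}

\title{\textsc{The Limit of Strong Level-$k$ Thinking in Generic Games of Perfect Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong level-$k$ thinking (Schipper and Zhou) lets players infer their opponents' level of thinking from past moves. We study where it leads as $k$ grows, in generic finite games of perfect information without chance moves. It always settles at a Nash equilibrium, and we characterize the equilibria that arise as first-level beliefs vary. With two players and $m$ decision nodes, $2m$ levels suffice. With three players, the worst case is $2^{\Theta(m)}$ levels, even in centipede games with uniform first-level beliefs. Our main result is that with three players and uniform first-level beliefs, it is PSPACE-complete to decide whether the limit is the backward induction outcome. This holds even when all three players rank that outcome first. With two players the same question can be decided in polynomial time.\newline
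\newline
\noindent \textbf{JEL-Classification: } C63, C72, D91.
\end{abstract}

\section{Introduction}

When Morgenstern (1928) told the story of Holmes and Moriarty, his worry was that thinking about the thinking of others may never come to an end. The level-$k$ model (Stahl and Wilson, 1994, Nagel, 1995) inherits the problem, since iterated best responses cycle in matching pennies. Games of perfect information look like the place where the problem should disappear. Backward induction solves them in one pass through the tree. Level-$k$ thinking applied separately to every subgame reproduces this calculation, one layer of the tree per level (see Ho and Su, 2013). Forward induction does not disturb the conclusion either: without payoff ties, strong rationalizability yields the backward induction outcome (Reny, 1992, Battigalli, 1997).

Schipper and Zhou (2024) combine level-$k$ thinking with forward induction. Wherever a \emph{strong level-$k$} player has to move, she attributes to her opponents the highest level below $k$ that is consistent with their moves. If there is none, she falls back on her first-level beliefs, which we call the \emph{anchor}. Schipper and Zhou compare this concept with backward induction and strong rationalizability in a series of examples. In some it agrees with them, in some it does not, and in some it cycles. This leaves three general questions. Does the reasoning end? How many levels does it take? And when does it lead to the outcome on which backward and forward induction agree?

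We answer these questions for generic finite games of perfect information without chance moves. Let $m$ be the number of decision nodes.

First, the reasoning ends at a Nash equilibrium, by level $2^m$ in general and by level $2m$ with two players (Theorem~\ref{convergence}). As the anchor varies, the limits are exactly the pure Nash equilibria whose strategies survive the first round of strong rationalizability (Proposition~\ref{limits}).

Second, a third player changes the order of magnitude. We give three-player centipede games in which everybody's favorite outcome is the one where nobody stops. With the uniform anchor, this outcome is first played at level $3\cdot 2^{m/3-1}-1$ (Theorem~\ref{exponential}).

Third, and this is our main result, three players can carry out any polynomial-space computation just by thinking about each other. With the uniform anchor, it is PSPACE-complete to decide whether they reach the backward induction outcome, even if they all rank it first (Theorem~\ref{main}). So unless $\mathrm{P}=\mathrm{PSPACE}$, no efficiently checkable condition on the tree and the payoffs tells exactly when the Reny--Battigalli theorem carries over to strong level-$k$ thinking. The hardness does not come from a delicate choice of level-$0$ behavior. For any fixed $\varepsilon\in(0,\frac12]$, the games can be chosen so that all anchors giving each action probability at least $\varepsilon$ produce the same behavior at every level.

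Apart from Schipper and Zhou (2024), the closest work concerns adjustment processes on game trees. Kukushkin (2002) and Le Roux and Pauly (2016) prove that ``lazy'' improvements terminate, where a player changes her strategy only along the new path of play. Le Roux and Pauly (2016, Proposition 35) also bound synchronous lazy best responses by $2^m$ steps, and our proof of the general upper bound is a counting argument in the same spirit. Strong level-$k$ thinking is a different process, because a player also reconsiders nodes that her own strategy avoids. Our three-player constructions rely on this. Xu (2016) proves convergence of continuous-time best-response dynamics in generic games of perfect information. PSPACE-completeness is known for questions about best-response dynamics in succinctly described games (Fabrikant and Papadimitriou, 2008) and about path-following algorithms in bimatrix games (Goldberg, Papadimitriou, and Savani, 2013). In our games the tree is given explicitly, and finding an equilibrium is trivial. Finally, Liu (2024) gives an epistemic foundation for the dynamic cognitive hierarchy model of Lin and Palfrey (2024). We relate the two-player limit of strong level-$k$ thinking to the best response sets of Battigalli and Friedenberg (2012).

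Section~\ref{model} recalls the solution concept and reduces it to a revision rule. Section~\ref{nash} studies the limit, Section~\ref{three} the number of levels, and Section~\ref{bi} the comparison with backward induction. The appendix contains the proofs.

\section{Strong Level-$k$ Thinking with Perfect Information\label{model}}

Consider a finite game in extensive form with perfect recall and no moves of nature. Let $S_i$ be the set of pure strategies of player $i$. A strategy $s_i$, or a profile $s_{-i}$ of her opponents, \emph{reaches} an information set or a node if it can be completed to a profile whose play passes through it. Two strategies of a player are \emph{equivalent} if they reach the same information sets of that player and agree there. Equivalent strategies yield the same outcome against every $s_{-i}$. We write $[s_i]$ for the equivalence class of $s_i$.

A \emph{belief system} $\beta_i$ assigns to each information set $h$ of player $i$ a distribution $\beta_i(h)$ on the profiles $s_{-i}$ that reach $h$. Beliefs at later information sets are obtained from those at preceding ones by conditioning whenever possible. A strategy is \emph{rational at $h$} if it does not reach $h$, or if it maximizes expected payoff under $\beta_i(h)$ among the strategies that do. Let $\rho_i(\beta_i)$ be the set of strategies that are rational at all information sets of $i$.

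\begin{defin}[Schipper and Zhou, 2024]\label{strong} Fix an anchor, that is, a profile $\beta^1$ of belief systems. For $k\geq 1$, let $B_i^k$ consist of the belief systems $\beta_i$ that satisfy the following at each information set $h$ of player $i$.
\begin{itemize}
\item If some profile in $L_{-i}^\ell=\prod_{j\neq i}L_j^\ell$ reaches $h$ for some $1\leq\ell<k$, then $\beta_i(h)(L_{-i}^\ell)=1$ for the largest such $\ell$.
\item Otherwise, $\beta_i(h)=\beta_i^1(h)$.
\end{itemize}
The set of strong level-$k$ strategies is $L_i^k=\bigcup_{\beta_i\in B_i^k}\rho_i(\beta_i)$.
\end{defin}

Note that a player attributes one common level to all her opponents. The \emph{uniform anchor} is uniform, at each $h$, on the profiles that reach $h$.

Except in Proposition~\ref{efbrs}, games have perfect information: each information set is a single node, and only one player moves there.

\begin{defin}\label{generic} A game of perfect information with an anchor is \emph{generic} if:
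\begin{itemize}
\item[(G1)] no player has the same payoff at two terminal nodes;
\item[(G2)] at each decision node $h$, all strategies of the mover that reach $h$ and are rational at $h$ under the anchor take the same action at $h$.
\end{itemize}
We denote this action by $\sigma^1(h)$.
\end{defin}

Different actions at $h$ lead to disjoint sets of terminal nodes. So for any fixed tree and anchor, genericity holds for all payoffs outside finitely many hyperplanes.

Let $\sigma$ be a pure strategy profile and $h$ a node of player $i$. Write $\opt(h,\sigma)$ for the action at $h$ that leads to the best terminal node $i$ can attain from $h$ against $\sigma_{-i}$. It is unique by (G1), and it depends only on the opponents' actions after $h$. Call $h$ \emph{open} at $\sigma$ if $\sigma_{-i}$ reaches $h$. Define the \emph{revision rule}
\[
\Phi(\sigma)(h)=\begin{cases}\opt(h,\sigma)&\text{if $h$ is open at $\sigma$,}\\ \sigma(h)&\text{otherwise,}\end{cases}
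\]
and put $\sigma^{k+1}=\Phi(\sigma^k)$.

\begin{prop}\label{revision} In a generic game of perfect information, $L_i^k=[\sigma_i^k]$ for all $i$ and $k$.
\end{prop}

A strong level-$k$ player consults all lower levels. The proposition says that one strategy profile stores everything that matters about them. The actions at nodes that are not open serve as the memory.

\section{Strong Level-$k$ Thinking versus Nash Equilibrium\label{nash}}

\begin{theo}\label{convergence} Consider a generic game of perfect information with $m$ decision nodes.
\begin{itemize}
\item[(i)] There is a least level $K$ at which $\sigma^K$ is a Nash equilibrium, and $K\leq 2^m$.
\item[(ii)] $L_i^k=L_i^K$ for all $i$ and all $k\geq K$. For $k<K$, levels $k$ and $k+1$ have different outcomes.
\item[(iii)] With two players, $K\leq 2m$.
\end{itemize}
\end{theo}

We call $K$ the \emph{settling level} and the outcome of $\sigma^K$ the \emph{limit outcome}. By (ii), an analyst who finds the same outcome at two consecutive levels need not compute any further. The limit outcome need not be the backward induction outcome.

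\begin{ex}\label{common}\textbf{\emph{(Common interests)}} Ann can stop with payoffs $(3,3)$. If she continues, Bob can stop with $(1,1)$. If he continues, Ann chooses between $(-3,-3)$ and $(4,4)$. Under the uniform anchor, continuing is worth $\frac52$ to Ann and $\frac12$ to Bob. Both stop at level $1$. This is a Nash equilibrium, so they stop at every level.
\end{ex}

The next result describes what the concept predicts at high levels if the analyst does not know the anchor.

\begin{prop}\label{limits} Consider a game of perfect information satisfying (G1), and a pure strategy profile $s$. The following are equivalent.
\begin{itemize}
\item[(i)] For some anchor satisfying (G2), $L_i^k=[s_i]$ for all $i$ and all large $k$.
\item[(ii)] The profile $s$ is a Nash equilibrium, and each $s_i$ belongs to $\rho_i(\beta_i)$ for some belief system $\beta_i$.
\end{itemize}
The anchor in (i) can be chosen to have full support.
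\end{prop}

The second requirement in (ii) says that $s_i$ survives the first round of strong rationalizability. The later rounds impose no further restriction. If the game has only one pure Nash outcome, as two-player zero-sum games do, then every anchor satisfying (G2) leads to the backward induction outcome.

Equilibria of the kind in (ii) also appear in Battigalli and Friedenberg (2012). They show that, across type structures, rationality and common strong belief in rationality is characterized by extensive-form best response sets. With two players, the connection to these sets needs neither perfect information nor genericity.

\begin{prop}\label{efbrs} Consider any finite two-player game with perfect recall and no moves of nature, and any anchor. Let $Q_i$ be the set of strategies that belong to $L_i^k$ for infinitely many $k$. Then $Q_i\neq\emptyset$, and for each $s_i\in Q_i$ there is a belief system $\beta_i$ such that $s_i\in\rho_i(\beta_i)\subseteq Q_i$ and $\beta_i(h)(Q_{-i})=1$ whenever some strategy in $Q_{-i}$ reaches $h$.
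\end{prop}

This is the defining property of an extensive-form best response set, with belief systems in place of conditional probability systems. Even when the levels cycle, the cycle as a whole is justified by strong belief in itself.

\section{Two versus Three Players\label{three}}

The bound for two players is tight up to a factor of two.

\begin{ex}\textbf{\emph{(Two-player centipede)}} Two players alternate at $m$ nodes. Stopping at node $t$ pays the mover $2^{t+2}$ and the other player $2^t$. If nobody stops, payoffs are those of a stop at a further node $m+1$. Under the uniform anchor, level $1$ stops only at node $m$. If play at one level ends at node $t>1$, then at the next level it ends at node $t-1$. Hence $K\geq m$.
\end{ex}

For three players we use the following centipede game, which we call a \emph{line}. It has $M$ rounds. In round $t$, Ann moves at node $a_t$, then Bob at $b_t$, then Carol at $c_t$. Each mover stops or continues. Each round has a parameter $\lambda_t\in\{0,\dots,t-1\}$, and payoffs are given in Table~\ref{line}.

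\begin{table}[h!]\caption{Payoffs in a line\label{line}}
\centering
\begin{tabular}{||l||c|c|c||}\hline\hline
Outcome & Ann & Bob & Carol\\ \hline\hline
Stop at $a_t$ & $-2t$ & $4M$ & $0$\\
Stop at $b_t$ & $-2\lambda_t-1$ & $t$ & $-2\lambda_t-1$\\
Stop at $c_t$ & $0$ & $0$ & $-2t$\\
Nobody stops (the end) & $0$ & $4M$ & $0$\\ \hline\hline
\end{tabular}
\end{table}

Bob preempts a stop by Carol as late as he can. Ann and Carol preempt a stop by Bob in round $t$ as early as they can, and each plans to stop in every one of the rounds $1,\dots,\lambda_t$. These plans are then withdrawn one at a time, because a planned stop is not reconsidered while another player stops before it. With $\lambda_t=t-1$, clearing round $t$ reinstates all earlier rounds. The players count down in binary, as Table~\ref{count} illustrates.

\begin{table}[h!]\caption{Nodes at which $\sigma^k$ stops, for $M=3$ and $\lambda_t=t-1$, starting from a single stop at $b_3$\label{count}}
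\centering\footnotesize
\begin{tabular}{||l||c|c|c|c|c|c|c|c|c|c|c||}\hline\hline
Level & 1&2&3&4&5&6&7&8&9&10&11\\ \hline\hline
Ann & &$a_1,a_2$&$a_2$&$a_2$&$a_2$& & &$a_1$& & &\\
Bob &$b_3$& & &$b_1$& & &$b_2$& & &$b_1$&\\
Carol & &$c_1,c_2$&$c_1,c_2$&$c_2$&$c_2$&$c_2$& &$c_1$&$c_1$& &\\ \hline\hline
\end{tabular}
\end{table}

\begin{theo}\label{exponential} For every $M\geq2$ there is a three-player centipede game with $3M$ decision nodes that is generic under the uniform anchor and has the following properties. All players rank first the outcome in which nobody stops. Under the uniform anchor this is the limit outcome, and it is first played at the settling level
\[
K=3\cdot 2^{M-1}-1.
\]
\end{theo}

Together with Theorem~\ref{convergence}, this shows that the worst-case settling level is $\Theta(m)$ with two players and $2^{\Theta(m)}$ with three. Level-$k$ thinking applied subgame by subgame needs at most $3M$ levels in the same game.

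\section{Strong Level-$k$ Thinking versus Backward Induction\label{bi}}

In Example~\ref{common} the players miss an outcome that they all rank first. In Theorem~\ref{exponential} they find it after a long time. Such an outcome is necessarily the backward induction outcome. One might hope for a simple criterion that separates the two cases. We show that separating them is as hard as any problem solvable with polynomial memory.

A game is given by listing its tree and its integer payoffs in binary. Call an anchor \emph{$\varepsilon$-cautious} if, for each node $h$ of player $i$ and each later node $x$ of an opponent, $\beta_i^1(h)$ gives every action at $x$ probability at least $\varepsilon$ conditional on $s_{-i}$ reaching $x$. With two actions per node, the uniform anchor is $\frac12$-cautious.

\begin{theo}\label{main} Consider games of perfect information that are generic under the uniform anchor, and the problem of deciding whether the limit outcome under this anchor is the backward induction outcome.
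\begin{itemize}
\item[(i)] With two players, the problem can be solved in polynomial time.
\item[(ii)] With three players, it is PSPACE-complete. This holds even if every decision node has two actions and all players rank the backward induction outcome first.
\item[(iii)] For every fixed $\varepsilon\in(0,\frac12]$, the games in the reduction for (ii) can be chosen so that all $\varepsilon$-cautious anchors satisfy (G2) and yield the same sets $L_i^k$ for all $i$ and $k$.
\end{itemize}
\end{theo}

The proof reads a line as a program whose rounds are instructions. The obstacle is memory. A subgame cannot store a bit that is flipped forever, since by Theorem~\ref{convergence} all behavior settles. Nor can the rest of the tree act on a subgame, except by determining who gets to revise there. We store each bit in a second line, attached at one of Carol's nodes, with the roles of Bob and Carol interchanged. Its binary counter supplies exponentially many flips. When the bit passes from $1$ to $0$, this subgame briefly becomes attractive to Carol. While she enters it, she withdraws her next planned stop without Bob ever responding to it. In effect, an instruction is skipped conditionally on the bit. Flips and conditional skips suffice to iterate an arbitrary circuit.

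By the Reny--Battigalli theorem, Theorem~\ref{main} applies equally to the question of whether the limit outcome is the strongly rationalizable outcome. By Theorem~\ref{convergence}, it also shows that computing the outcome at a given level $k$, written in binary, is PSPACE-hard with three players.

\section{Closing Remarks}

In generic games of perfect information, inference about the opponents' level does not prevent level-$k$ thinking from reaching an equilibrium. With two players the equilibrium is reached quickly and is easy to predict. With three players, every single step of the reasoning is still easy, but its conclusion can be far harder to find than the backward induction solution. Nobody should expect experimental subjects to reach the levels in Theorem~\ref{exponential}. The lesson is that the length of a game, which bounds the relevant depth of reasoning under backward induction, is no such bound once players learn about levels.

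Our lower bounds concern the worst case. They also use the feature of Definition~\ref{strong} that one level is attributed to all opponents jointly. We do not know whether they hold when levels are inferred opponent by opponent, or in the cognitive hierarchy model of Lin and Palfrey (2024).

\appendix

\section*{Proofs}

\begin{lem}\label{exist} In a finite game with perfect recall, $\rho_i(\beta_i)$ is a nonempty union of equivalence classes for every belief system $\beta_i$. Moreover, all sets $B_i^k$ and $L_i^k$ are nonempty.
\end{lem}

\noindent\emph{Proof.} Choose an optimal continuation at each earliest information set of $i$. By conditioning, it remains optimal at each later information set that is reached with positive probability. Repeat the choice at the earliest information sets that the strategy reaches but that have probability zero, and so on. This produces an element of $\rho_i(\beta_i)$. Equivalent strategies reach the same information sets and earn the same payoffs, so $\rho_i(\beta_i)$ is a union of classes.

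Suppose the sets $L_j^\ell$ are nonempty for $\ell<k$. Let $\ell(h)$ be the largest $\ell<k$ such that a profile in $L_{-i}^\ell$ reaches $h$, with $\ell(h)=0$ if there is none. If $\ell(h)>0$, let $\beta_i(h)$ be uniform on the profiles in $L_{-i}^{\ell(h)}$ that reach $h$. Otherwise let $\beta_i(h)=\beta_i^1(h)$. If $h$ precedes $h'$ and $\beta_i(h)$ gives positive probability to the profiles reaching $h'$, then $\ell(h')=\ell(h)$, and $\beta_i(h')$ is the conditional belief. Hence $\beta_i\in B_i^k$ and $L_i^k\neq\emptyset$.\hfill$\Box$

\subsection*{Proof of Proposition~\ref{revision}}

Assume the claim for all levels below $k$. For a node $h$ of player $i$, the number $\ell(h)$ just defined is then the last $\ell<k$ such that $h$ is open at $\sigma^\ell$. By the definition of $\Phi$,
\[
\sigma^k(h)=\opt(h,\sigma^{\ell(h)})\ \text{ if }\ell(h)>0,\qquad \sigma^k(h)=\sigma^1(h)\ \text{ if }\ell(h)=0.
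\]
Let $\beta_i\in B_i^k$. In the first case $\beta_i(h)$ is concentrated on profiles equivalent to $\sigma_{-i}^{\ell(h)}$, and in the second it equals $\beta_i^1(h)$. By (G1) and (G2), respectively, a strategy that reaches $h$ and is rational there chooses $\sigma^k(h)$. Thus $L_i^k\subseteq[\sigma_i^k]$. Equality follows from Lemma~\ref{exist}.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{convergence}}

All nodes on the path of $\sigma$ are open. The path to player $i$'s best outcome against $\sigma_{-i}$ follows $\opt(\cdot,\sigma)$ at her nodes. Hence, by (G1), $\sigma$ is a Nash equilibrium if and only if $\sigma(h)=\opt(h,\sigma)$ at every node on its path. This holds if and only if $\Phi(\sigma)$ and $\sigma$ have the same outcome.

A node of $i$ that is off the path but is reached by $\sigma_i$ is not open. So if $\sigma$ is an equilibrium, $\Phi(\sigma)_i$ is equivalent to $\sigma_i$ for every $i$, and $\Phi(\sigma)$ is again an equilibrium. This proves (ii), once $K$ is known to exist.

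Call the passage from $\sigma^k$ to $\sigma^{k+1}$ \emph{step $k$}. If a step changes nothing, then $\sigma^k$ is an equilibrium. So $K$ is at most one more than the number of steps that change something. For a node $x$, let $m(x)$ be the number of decision nodes in the subgame at $x$.

(i) Let $N(x)$ be the number of steps that change an action in this subgame. We show $N(x)\leq 2^{m(x)}-1$ by induction from the terminal nodes. Let $k<k'$ be consecutive steps at which the action at $x$ changes. Then $\opt(x,\sigma^k)\neq\opt(x,\sigma^{k'})$, so some action after $x$ changes at a step in $[k,k')$. The action at $x$ therefore changes at most $1+\sum_yN(y)$ times, where $y$ ranges over the children of $x$. Thus
\[
N(x)\leq 1+2\sum_y\bigl(2^{m(y)}-1\bigr)\leq 1+2\bigl(2^{m(x)-1}-1\bigr)=2^{m(x)}-1.
\]

(iii) Let $N_i(x)$ be the number of steps that change an action of player $i$ in the subgame at $x$. Let $j$ move at $x$, and let $i$ be the other player. We show by induction that $N_i(x)\leq m(x)-1$ and $N_j(x)\leq m(x)$. The first bound follows from $N_i(x)\leq\sum_yN_i(y)\leq\sum_ym(y)$.

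Let $k<k'$ be consecutive steps counted by $N_j(x)$. Both $\sigma_i^k$ and $\sigma_i^{k'}$ reach $x$. Suppose they agreed on the subgame. Then the same nodes of $j$ in the subgame would be open at both profiles, with the same optimal actions. Player $j$ adopted those actions at step $k$, so step $k'$ would change none of them, a contradiction. Hence a step in $[k,k')$ is counted by $N_i(x)$, and $N_j(x)\leq N_i(x)+1$. Taking $x$ to be the root, at most $2m-1$ steps change anything.\hfill$\Box$

\subsection*{Proof of Proposition~\ref{limits}}

Theorem~\ref{convergence} and Definition~\ref{strong} show that (i) implies (ii). Assume (ii) and fix a player $i$. We let her believe that the opponents help her while she follows $s_i$ and punish her otherwise. The device is familiar from work on admissibility in trees (e.g., Berwanger, 2007).

Let $v(x)$ be the value of node $x$ when $i$ maximizes her payoff and all others minimize it. If $s_i$ reaches $x$, let $g(x)$ be her largest payoff at a terminal node in the subgame at $x$ that $s_i$ reaches. At each of her nodes $h$ that $s_i$ reaches, she can secure $v(h)$, while $s_i$ earns at most $g(h)$. Rationality gives $g(h)\geq v(h)$.

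Let $\tau_{-i}$ choose a child maximizing $g$ at nodes that $s_i$ reaches, and a child minimizing $v$ elsewhere. By backward induction, her best payoff against $\tau_{-i}$ from $x$ is $g(x)$ if $s_i$ reaches $x$, and $v(x)$ otherwise. Indeed, at a node $h$ of hers that $s_i$ reaches, the action $s_i(h)$ is worth $g(h)$ and any other action is worth at most $v(h)$. By (G1), the optimal action against $\tau_{-i}$ is unique at each of her nodes.

Now let the opponents act independently at each node, following $\tau_{-i}$ with probability $1-\delta$ and randomizing uniformly otherwise. Conditioning this distribution gives a full-support belief system $\beta_i^1$. For small $\delta>0$, the optimal actions are unchanged and remain unique. Doing this for every player yields (G2) and $\sigma_i^1\in[s_i]$ for all $i$. So $\sigma^1$ is a Nash equilibrium, and Theorem~\ref{convergence}(ii) applies.\hfill$\Box$

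\subsection*{Proof of Proposition~\ref{efbrs}}

By Lemma~\ref{exist} and finiteness, each $Q_j$ is nonempty, and there is $k_0$ such that $L_j^k\subseteq Q_j$ for both players and all $k\geq k_0$. Given $s_i\in Q_i$, choose $k$ such that $s_i\in L_i^k$ and every element of $Q_{-i}$ occurs at some level in $[k_0,k)$. Take $\beta_i\in B_i^k$ with $s_i\in\rho_i(\beta_i)$. Then $\rho_i(\beta_i)\subseteq L_i^k\subseteq Q_i$. If an element of $Q_{-i}$ reaches $h$, then $\ell(h)\geq k_0$, so $\beta_i(h)$ is concentrated on $L_{-i}^{\ell(h)}\subseteq Q_{-i}$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{exponential}}

\noindent\emph{Ties.} In this proof and the next, we use integer payoffs, some of which are equal. At every open node of every profile that we examine, however, the two actions have different values, which therefore differ by at least $1$. Under the anchor, the values of the two actions will differ by at least $\frac14$ at every node. At the end we add to all payoffs at each terminal node $z$ a number $\eta_z\in[0,\frac14)$, using distinct numbers for distinct nodes. This gives (G1) and preserves all the comparisons.

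\medskip
In a line, a player's open nodes are those before the first stop by another player. We say that she \emph{faces} that stop, or the end if there is none. When she revises, she stops at an open node if and only if this pays more than the outcome she faces and more than stopping at any later open node of hers. Table~\ref{line} gives three rules.
\begin{itemize}
\item[(R1)] If Bob faces $c_t$, he stops at $b_t$ and continues at his earlier nodes.
\item[(R2)] If Ann or Carol faces $b_t$, she stops in rounds $1,\dots,\lambda_t$ and continues at her other open nodes.
\item[(R3)] In all other cases, the player continues at all open nodes.
\end{itemize}
For $P\subseteq\{1,\dots,M\}$, let $\sigma[P]$ be the profile that stops exactly at $a_s$ and $c_s$ for $s\in P$.

\begin{lem}\label{call} Let $t=\min P$. The plays of $\sigma[P]$, $\Phi(\sigma[P])$, and $\Phi^2(\sigma[P])$ end at $a_t$, $c_t$, and $b_t$, respectively, and
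\[
\Phi^3(\sigma[P])=\sigma\bigl[(P\setminus\{t\})\cup\{1,\dots,\lambda_t\}\bigr].
\]
\end{lem}

\noindent\emph{Proof.} Let $e$ be Ann's next stop after $a_t$, or the end if there is none. In the first revision, Ann faces $c_t$ and the others face $a_t$. The only change is that Ann withdraws the stop at $a_t$. In the second, Carol faces $e$ and the others face $c_t$. Carol withdraws $c_t$, and Bob adds $b_t$. In the third, Bob faces $e$ and the others face $b_t$. Bob withdraws $b_t$, and (R2) adds the stops in rounds $1,\dots,\lambda_t$.\hfill$\Box$

\medskip
Take $\lambda_t=t-1$, and change Bob's payoff from a stop at $c_M$ to $-4M$. Rules (R1)--(R3) are unaffected. Under the uniform anchor, we have the following comparisons.
\begin{itemize}
\item Continuing at $a_t$ gives Ann at least $\frac12(-2t+1)+\frac14(-2t-2)=-\frac32t$, against $-2t$.
\item Continuing at $c_t$ gives Carol at least $\frac14(-2t-1)+\frac14(-2t-2)=-t-\frac34$, against $-2t$.
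\item For $t<M$, continuing at $b_t$ gives Bob at least $M+\frac14(t+1)$, against $t$.
\item Continuing at $b_M$ gives Bob $0$, against $M$.
\end{itemize}
So $\sigma^1$ stops only at $b_M$, and (R2) and (R3) give $\sigma^2=\sigma[\{1,\dots,M-1\}]$.

By Lemma~\ref{call}, every three revisions lower $\sum_{t\in P}2^{t-1}$ by exactly one. The profile $\sigma[\emptyset]$ is therefore reached at level $2+3(2^{M-1}-1)=3\cdot2^{M-1}-1$, and somebody stops at every lower level. The end is weakly best for all players, and it becomes strictly best if we give it the largest $\eta_z$. Thus $\sigma[\emptyset]$ is an equilibrium. By Theorem~\ref{convergence}(ii), no earlier profile is one.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{main}}

Under the uniform anchor, $\sigma^1$ is computed in polynomial time by one backward pass for each player. The backward induction outcome and each application of $\Phi$ also take polynomial time. We can iterate $\Phi$, storing only the current profile, until two consecutive outcomes agree. By Theorem~\ref{convergence}, this proves (i) and membership in PSPACE.

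Hardness is proved in three steps. We define a simple machine, simulate it by the revision rule from a prescribed profile, and then make that profile the first level.

\subsubsection*{Step 1: A machine}

A \emph{list} consists of instructions $1,\dots,M$. Exactly one is the \emph{trap}. Each other instruction $t$ is either a \emph{call}, with a parameter $0\leq\lambda_t<t$, or a \emph{switch}, which holds one bit. The machine keeps a set $P$ of pending instructions. Initially all instructions are pending and all bits are $0$. If $P$ is empty, the machine rejects. Otherwise it removes $t=\min P$ from $P$ and executes it:
\begin{itemize}
\item A call adds $1,\dots,\lambda_t$ to $P$.
\item A switch flips its bit. If the bit was $1$, the least remaining element of $P$ is \emph{skipped}, that is, removed without being executed.
\item The trap makes the machine accept.
\end{itemize}
Each execution lowers $\sum_{t\in P}2^{t-1}$, so there are at most $2^M-1$ executions. A list is \emph{proper} if, whenever its run requires a skip, the instruction to be skipped exists and is not a switch.

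\begin{lem}\label{machine} Deciding whether a proper list accepts is PSPACE-hard.
\end{lem}

\noindent\emph{Proof.} We reduce from the following problem. Given a Boolean circuit $f:\{0,1\}^n\to\{0,1\}^n$, is the first coordinate of $f^k(0)$ equal to $1$ for some $1\leq k\leq2^n$? This problem is PSPACE-hard: let $f$ update the configuration of a polynomial-space Turing machine, with $0$ encoding the initial configuration and the first coordinate marking acceptance.

The list has three consecutive parts.
\begin{itemize}
\item The \emph{memory} consists of instructions $1,\dots,2r$. Instruction $2j-1$ is a switch with bit $x_j$. Instruction $2j$ is a call with parameter $0$.
\item The \emph{program} consists of calls $X_j$, with parameter $2j$, and calls $T_j$, with parameter $2j-1$, where $1\leq j\leq r$. It ends with the trap.
\item The \emph{clock} consists of $n$ calls with $\lambda_t=t-1$.
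\end{itemize}
The effect of $X_j$ is to flip $x_1,\dots,x_j$, because every resulting skip removes a call with parameter $0$. The effect of $T_j$ is the same, except that it also skips the next program instruction if $x_j$ was $1$.

The run consists of passes. A pass executes the memory, which flips all of $x_1,\dots,x_r$, and then runs the program. After that, the least pending clock instruction makes all earlier instructions pending again. The clock counts down in binary, so there are $2^n$ passes unless the trap is executed first. Only calls and the trap are ever skipped, and the list is proper.

We store data in the bits $y_j=x_j\oplus x_{j+1}$ for $3\leq j<r$. Flipping $x_1,\dots,x_l$ changes exactly one data bit, namely $y_l$, if $3\leq l<r$. It changes none if $l\in\{1,2,r\}$.

The block $G(j,l)=T_jX_lX_j$, read from left to right, flips $x_1,\dots,x_l$ if $x_j=0$ and has no net effect if $x_j=1$. Let $s\in\{1,2\}$. The block $G(s,s)$ sets $x_s=1$. Following it by $G(j,s)G(j+1,s)$ sets $x_s=\neg y_j$, and a further $X_s$ negates $x_s$. These blocks alter only $x_1,\dots,x_s$. So we can load first $x_2$ and then $x_1$ with any constant, data bit, or negated data bit.

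In the block $T_1T_2X_l$, the instruction $X_l$ is executed if and only if initially $x_1=1$ or $x_2=0$. We can therefore perform
\[
y_l\leftarrow y_l\oplus(p\vee q),
\]
where each of $p$ and $q$ is a constant, a data bit, or a negated data bit. Taking $p=y_l$ and $q=0$ clears $y_l$. Hence a constant number of instructions suffices to copy a data bit, or to store the NAND of two data bits in a third.

Reserve data bits for the inputs, gates, and outputs of $f$. The program evaluates $f$ gate by gate and copies the outputs to the inputs. It then loads $x_1$ with the negation of the first coordinate, and it ends with $T_1$ and the trap. In pass $k$, the trap is executed if and only if the first coordinate of $f^k(0)$ is $1$. The list can be built in polynomial time.\hfill$\Box$

\subsubsection*{Step 2: The game}

Given a proper list, take a line with one round for each instruction, and call it the \emph{main line}. Use the parameters of the calls, and set $\lambda_t=0$ in the other rounds. Let $R=M+2$. If $t$ is the trap or a switch, replace the terminal node after Carol's stop at $c_t$ by a subgame. Stopping at $c_t$ then means \emph{entering} it.

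\medskip
\noindent\emph{The trap.} Bob chooses between payoffs $(0,4M,-2t)$ and a terminal node $z^*$ that pays $20R$ to everyone. The trap is \emph{idle} if he chooses the former.

\medskip
\noindent\emph{The register of a switch.} Take a line with $R$ rounds and parameter $s-1$ in round $s$, and interchange the roles of Bob and Carol. Its round $s$ has nodes $a'_s,c'_s,b'_s$, in this order, belonging to Ann, Carol, and Bob. Modify it as follows.
\begin{itemize}
\item Add $10R$ to all payoffs. They now lie in $[8R,14R]$, above all payoffs of Table~\ref{line} for the main line.
\item Delete Carol's nodes $c'_1$ and $c'_2$, so that play simply continues there.
\item Change Carol's payoff from the stops at $a'_1,b'_1,a'_2,b'_2$ to $-2t$.
\end{itemize}
Carol has no node in the register before these four stops. So the last change does not affect revisions inside the register.

For $Q\subseteq\{3,\dots,R\}$, we define two \emph{rest states} of a register by listing their stops:
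\begin{align*}
(0,Q):&\quad b'_1,\ a'_2,\ b'_2,\ \text{and } a'_s,b'_s\text{ for }s\in Q;\\
(1,Q):&\quad a'_2,\ b'_2,\ \text{and } a'_s,b'_s\text{ for }s\in Q.
\end{align*}
A profile \emph{represents} a state of the machine if it equals $\sigma[P]$ on the main line, the trap is idle, and each register is in a rest state $(x,Q)$, where $x$ is the bit of its switch. Let $\hat\sigma$ represent the initial state, with $Q=\{3,\dots,R\}$ in every register. Note that $z^*$ is strictly best for all players.

\begin{lem}\label{simulate} The iterates of $\Phi$ from $\hat\sigma$ reach a Nash equilibrium. Its outcome is $z^*$ if the list accepts, and the end of the main line if the list rejects.
\end{lem}

\noindent\emph{Proof.} We use two observations throughout. First, entering an idle trap or a register at rest in round $s$ is worth $-2s$ to Carol, just as in Table~\ref{line}, and she has no open node inside. Second, a node of Ann or Bob in the subgame of round $s$ is open only if $c_s$ is the first main-line stop of that player's two opponents.

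Suppose the current profile represents the state of the machine, and let $t=\min P$.

\medskip
\noindent\emph{Case 1: $t$ is a call.} During the three revisions of Lemma~\ref{call}, Ann faces only $c_t$ or $b_t$. Bob faces only $c_t$, a stop of Ann, or the end. So no node in an attached subgame is open, and Lemma~\ref{call} applies unchanged. The resulting profile represents the next state.

\medskip
\noindent\emph{Case 2: $t$ is a switch, and its register is in state $(x,Q)$.} If $x=1$, assume for now that $Q\neq\emptyset$, and let $q=\min Q$.

\emph{Revision 1.} Play ends at $a_t$, and Bob and Carol change nothing. Ann's open nodes are $a_1,\dots,a_t$ and her nodes in the register before Bob's first stop there. That stop pays her $10R$, more than any stop of her own. She withdraws $a_t$ and, if $x=1$, also $a'_2$.

\emph{Revision 2.} Play ends at $b'_1$ if $x=0$, and at $b'_2$ if $x=1$. Ann changes nothing. Bob faces $a'_2$ or $a'_q$, respectively, which pays him $10R$. So he withdraws $b'_1$ or $b'_2$, respectively. Carol compares $-2t$ from entering with $0$ from continuing to Ann's next stop or the end. She withdraws $c_t$.

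If $x=0$, the register is now in state $(1,Q)$ and the main line is at $\sigma[P\setminus\{t\}]$, as required.

Suppose $x=1$. The stops in the register are now exactly those of the rounds in $Q$. Since the list is proper, $t'=\min(P\setminus\{t\})$ exists and is not a switch.

\emph{Revision 3.} Play ends at $a_{t'}$, and Bob changes nothing. Ann faces $c_{t'}$, which pays her $0$, and withdraws $a_{t'}$. Inside the register Carol faces $a'_q$, which pays her $14R$, so she still continues at her open nodes there. On the main line she now enters at $c_t$ and continues at her other open nodes.

\emph{Revisions 4--6.} Play passes through the register. At each of these three profiles there is no stop in its first two rounds, so it is worth at least $8R$ to each player. Nobody stops before $c_t$, and Carol keeps entering. Inside the register Lemma~\ref{call} applies to round $q$. The deleted nodes do not matter, since Carol would continue there throughout. After revision 6, the stops in the register are those of the rounds in $(Q\setminus\{q\})\cup\{1,\dots,q-1\}$.

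On the main line, $c_{t'}$ is open at revision 4, because $a_{t'}$ has been withdrawn. Beyond it Carol faces a stop of Ann or the end, so she withdraws $c_{t'}$. No node of Ann or Bob that follows continuing at $c_t$ is open during these revisions. In particular, Bob never responds to $c_{t'}$.

\emph{Revision 7.} Play ends at $a'_1$, and Bob changes nothing. Ann faces $b'_1$ and withdraws $a'_1$. Entering is again worth $-2t$ to Carol, who withdraws $c_t$.

The main line is now at $\sigma[P\setminus\{t,t'\}]$, and the register is in state $(0,Q')$ with $Q'=(Q\setminus\{q\})\cup\{3,\dots,q-1\}$. By the two observations, no node in any other attached subgame was open. The profile therefore represents the next state of the machine.

Each passage from $1$ to $0$ lowers $\sum_{s\in Q}2^{s-3}$ by one. This sum starts at $2^M-1$, which bounds the number of executions. So $Q$ is nonempty whenever we needed it to be.

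\medskip
\noindent\emph{Case 3: $t$ is the trap.} In the first revision, Ann withdraws $a_t$. In the second, Bob's node in the trap is open and he switches to $z^*$, while Carol withdraws $c_t$. In the third, Carol enters again and continues at her earlier nodes. In that revision Ann faces a stop of Carol or the end, and Bob faces a stop of Ann or the end, so neither adds a stop before $c_t$. The outcome is now $z^*$. Since it is best for everyone, the profile is an equilibrium.

\medskip
Finally, if $P$ becomes empty, play reaches the end of the main line. Any unilateral stop lowers the payoff of the player who makes it, so this profile is an equilibrium too.\hfill$\Box$

\subsubsection*{Step 3: The anchor}

Fix $\varepsilon\in(0,\frac12]$. All payoffs so far have absolute value at most $U=20R$. Let $\Lambda=\max\{U+1,\lceil4/\varepsilon\rceil\}$. For a node $x$, let $d_i(x)$ be the number of nodes of player $i$ at which the path to $x$ departs from $\hat\sigma$.

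Insert two new nodes just before each terminal node $z$. At the first, Ann may \emph{blunder}, which ends the game and pays each player $i$ the amount $-\Lambda^{d_i(z)+1}-1$. If she does not, Bob may blunder, which pays each player $i$ the amount $-\Lambda^{d_i(z)+1}$. If neither blunders, $z$ is reached.

A blunder pays its author at least $1$ less than every outcome that can follow the other action. So no $\sigma^k$ contains a blunder, and $\Phi$ acts on the old nodes as before.

Take any $\varepsilon$-cautious anchor and an old node $h$ of player $i$, and let $d=d_i(h)$. By following $\hat\sigma_i$ from $h$ onward and never blundering, she secures $-\Lambda^{d+1}-1$. If she departs from $\hat\sigma$ at $h$, play arrives at the new nodes before some $z$ with $d_i(z)\geq d+1$. Whatever her strategy, a blunder then occurs with conditional probability at least $\varepsilon$, because at least one of Ann and Bob is her opponent. Her expected payoff is at most
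\[
U-\varepsilon\Lambda^{d+2}\leq-3\Lambda^{d+1}\leq-\Lambda^{d+1}-2.
\]
Hence (G2) holds with a margin of at least $1$, and $\sigma^1$ agrees with $\hat\sigma$ at all old nodes. In particular, $\sigma^1$ is the same for all $\varepsilon$-cautious anchors, including the uniform one.

It remains to break ties. If there are $E$ terminal nodes, use the numbers $0,\frac1{4E},\dots,\frac{E-1}{4E}$ as the $\eta_z$, and multiply all payoffs by $4E$. The resulting game is generic under every $\varepsilon$-cautious anchor. It has $O(M^2)$ nodes, two actions at each decision node, and integer payoffs with polynomially many digits, and it can be built in polynomial time.

All players rank $z^*$ first, so $z^*$ is the backward induction outcome. By Lemma~\ref{simulate} and Theorem~\ref{convergence}, it is the limit outcome if and only if the list accepts. Lemma~\ref{machine} now gives (ii), and Proposition~\ref{revision} gives (iii).\hfill$\Box$

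\end{document}
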